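# Crowdsourcing without Priors: A Tullock Contest within Two Contributions of the Optimal Profit for I.I.D. Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal crowdsourcing contests are computed from the distribution of the players' costs, which a crowdsourcer seldom knows. We show that this knowledge is almost unnecessary when players are risk-neutral, have independent bounded marginal costs, and share a known concave production function. We give an explicit Tullock contest whose prize depends on the submitted contributions and on no prior. For every number of players and every i.i.d. cost distribution, regular or not, every Bayesian Nash equilibrium earns the profit of the best mechanism that knows the distribution, up to the value of two efficient contributions of the lowest-cost type and an arbitrarily small bonus. For non-identical distributions, the same holds against the best common reward schedule. Already for square-root production, prior-independent truthful mechanisms lose $\Omega(n^{1/3})$ with $n$ players in the worst case, and prior-independent prizes that depend only on the winner's contribution lose $\Omega(n)$. We also give a prior-independent contest with a fixed prize. For i.i.d. costs and strictly concave power production, each of its equilibria elicits a $1-O(1/n)$ fraction of the largest expected total contribution that the prize can buy.

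## I. Introduction

Crowdsourcing platforms buy sensor readings, labels and reports from people about whom they know little. Contests suit this task because they need no negotiation. The crowdsourcer announces a rule, the players work, and the rule turns their contributions into rewards.

Luo, Kanhere, Tan, Wu and Wu [1] showed that a Tullock contest [2] can become much more profitable when its prize is a function of the winner's contribution. For a regular cost distribution $F$, their prize function induces the contributions of the classical optimal screening contract [3], [4]. Writing it down, however, requires $F$, its density and the number of players $n$. They suggest estimating $F$ from past data, or else taking it to be uniform. A new campaign has no such data, and a wrong guess is paid for once per player.

This paper asks how much must be lost if the prior is left out of the rules altogether. The answer is a constant that depends on neither $F$ nor $n$, and a simple rule achieves it:

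> Reward each unit of a player's effort at the average marginal product of the rivals who worked beyond that unit.

We add a small bonus for outdoing a random rival. Players report nothing and submit only their work. The crowdsourcer does not estimate $F$. The players respond to the *expected* reward, and their best responses drive it towards the optimal one. This is why the contest escapes the sampling error that limits truthful mechanisms.

### A. Related Work

Optimal contest design under incomplete information usually takes the prior as given. Besides [1], this includes Moldovanu and Sela [5], Olszewski and Siegel [6] on large contests, and Zhang [7] on convex costs with a fixed budget. Chawla, Hartline and Sivan [8] give a prior-independent constant-factor approximation for the best single contribution, with linear costs and regular priors.

Truthful mechanisms can learn a price from the other players' reports and become optimal in large markets [9], [10]. Their rate of convergence is limited by statistics, and the exponent in our lower bound for them is familiar from single-price problems [11]. Bergemann, Heumann and Morris [12] study procurement from one supplier without a prior. For production $b^a$, they pay the share $a$ of revenue and secure the fraction $a^{a/(1-a)}$ of the efficient surplus, which is the best possible ratio. Our contest spends nearly the same share in total, but divides it among the players differently.

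An uninformed designer can also extract the prior from the players, through dynamic auctions or reports of beliefs [13], [14]. The possibility of using what players know is therefore not new. Our contribution is that one simultaneous round of work under a monotone formula suffices, in every equilibrium. Closest in spirit are the revelation gaps of Feng and Hartline [15] and Feng, Hartline and Li [16], where simple non-truthful mechanisms beat truthful ones by a constant factor in approximation ratio. Our separation is polynomial, but it concerns additive loss. The rank-based mechanisms of Hartline and Taggart [17] are near-optimal once their parameters have been fitted to the prior or to bid data.

We borrow several ideas. That a price is an average of virtual values is the observation of Bulow and Roberts [18]. Pricing each increment separately is the demand-profile method [19]. Sharing an increment among those who reach it comes from serial cost sharing [20]. Bounding all equilibria through deviations follows the price-of-anarchy literature, for example [21].

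### B. Contributions

All results concern the model of Section II.

1. We construct a prior-independent Tullock contest that loses at most two contributions and the bonus in every equilibrium (Theorem 1). For a fixed i.i.d. prior, the *total* loss of symmetric equilibria beyond the bonus tends to zero as $n$ grows.
2. We construct a fixed-prize version with a comparable guarantee on total contribution (Theorem 2).
3. For square-root production, we prove that constant loss is impossible without the prior for truthful mechanisms and for the contest format of [1] (Theorem 3).

Section II sets up the model. Sections III and IV treat the profit and fixed-prize objectives. Section V compares the contest with other designs, and Section VI concludes. The main proofs are in the Appendix.

## II. Contest Model

We use the environment of [1], with more general priors. There are $n\ge2$ risk-neutral players. Player $i$ privately knows her *type* $c_i$. Types are independent, with arbitrary distribution functions $F_i$ on $[\underline c,\overline c]$, where $0<\underline c\le\overline c<\infty$. Atoms and gaps are allowed.

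Effort $b_i\ge0$ costs $c_ib_i$ and produces the *contribution* $\xi_i=g(b_i)$. The function $g$ is continuous, strictly increasing and concave, with $g(0)=0$, and it is continuously differentiable on $(0,\infty)$. The *marginal product* is $m=g'$, with $m(0)=m(0+)\in(0,\infty]$. The crowdsourcer knows $g$ and observes contributions, and hence efforts.

The crowdsourcer's *profit* $\pi$ is the expectation of $\nu\sum_i\xi_i$ minus all payments, where $\nu>0$ is its valuation of a unit of contribution. When discussing profit, we assume that $\nu m(s)<\underline c$ for some $s$, and put
$$b^*=\inf\{s>0:\nu m(s)\le\underline c\},\qquad \xi^*=g(b^*).$$
Thus $\xi^*$ is the efficient contribution of one player of the lowest cost.

An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed or asymmetric. It is described by independent pairs $(c_i,b_i)$ such that, almost surely, $b_i$ maximizes the expected payoff of type $c_i$. In a *$\delta$-equilibrium*, $b_i$ is almost surely within $\delta$ of the best payoff.

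Our benchmark is the class of *informed mechanisms*, which may depend on $n$ and on the priors.

- If types are i.i.d., this class contains every mechanism, with any equilibrium that gives all types nonnegative expected utility. The mechanism may collect reports, randomize and assign efforts.
- Otherwise, it contains every nonnegative reward schedule $T(b)$ offered to all players alike. Indifferences are resolved in the crowdsourcer's favor.

Let $\pi^*$ be the supremum of profit over informed mechanisms. We call $\pi^*-\pi$ the *loss*.

## III. Proposed Prior-Independent Tullock Contest

To see where the rule comes from, suppose that types are i.i.d. with density $f$, and that the prior is *regular*, meaning that $\psi(c)=c+F(c)/f(c)$ is increasing. An interior optimal effort $b(c)$ satisfies $\nu m(b(c))=\psi(c)$. To induce it, the marginal reward at $b(c)$ must equal $c$. Since $\psi f=(cF)'$,
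$$c=\mathbb E[\psi(c')\mid c'<c]=\mathbb E[\nu m(b(c'))\mid c'<c].$$
The right side is the average marginal value of those who work harder, and it can be read from contributions alone. This identity is only a necessary condition for optimality. We must show that enforcing it leaves no bad equilibrium.

For $s>0$, define player $i$'s *rate* and *score* by
$$r_i(s)=\begin{cases}\text{the average of }m(b_j)\text{ over }\{j\ne i:b_j>s\},&\text{if this set is nonempty},\\ m(s),&\text{otherwise},\end{cases}\qquad t_i=\int_0^{b_i}r_i(s)\,ds. \tag{1}$$

A *duel* picks two players uniformly at random and awards its prize to the larger contributor, with a fair coin for ties.

**The profit contest.** Draw the winner $w$ with the Tullock probability $\xi_w/\sum_j\xi_j$, and pay her
$$V=\frac{t_w}{\xi_w}\cdot\nu\sum_j\xi_j. \tag{2}$$
No such prize is paid if nobody contributes. In addition, hold one duel with prize $\varepsilon>0$.

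Given the efforts, player $i$ expects $\nu t_i$ from the lottery, so paying $\nu t_i$ directly would be equivalent. The rules are anonymous. They can be announced without knowing the priors, the cost bounds or $n$.

**Proposition 1 (Existence of Equilibrium).** *The profit contest has an equilibrium. For i.i.d. types it has a symmetric one.*

The analysis treats each effort level $s$ as a separate market. Let
$$N(p)=\sum_iF_i(p),\qquad L(y)=\sup_{0\le p\le y}(y-p)N(p).$$
Here $L(y)$ is the best profit from posting one price for an increment of effort worth $y$. It vanishes for $y\le\underline c$.

**Lemma 1 (Informed Benchmark).** *Let $\lambda>0$. If no type's expected effort in an informed mechanism exceeds $z\in(0,\infty]$, then*
$$\lambda\,\mathbb E\sum_i\xi_i-\mathbb E[\text{total payment}]\le\int_0^zL(\lambda m(s))\,ds.$$

**Lemma 2 (Properties of the Score).** *The rate $r_i(s)$ is nonincreasing in $s$, does not depend on $b_i$, and lies in $(0,m(s)]$. The score $t_i$ is continuous in the effort profile and is at most $\xi_i$. With $A(s)=\{i:b_i>s\}$,*
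$$\sum_{i\in A(s)}\big(m(s)-r_i(s)\big)=\mathbf 1\{|A(s)|\ge2\}\sum_j\big(m(s)-m(b_j)\big)^+. \tag{3}$$

The next lemma is the main step. It links the right side of (3) to $L$. For $s>0$, write
$$H_i(s)=\sum_{j\ne i}\Pr(b_j>s),\qquad G_i(s)=\sum_{j\ne i}\mathbb E\big[m(b_j);\,b_j>s\big].$$

**Lemma 3 (Covering).** *Let $\lambda,d>0$ and $\alpha,\kappa\ge0$. Suppose that for each $i$, almost every realization $(c,b)$ of $(c_i,b_i)$ satisfies*
$$\lambda G_i(b+d)\le(c+\alpha)\big(1+H_i(b+d)\big), \tag{4}$$
$$\sum_{j\ne i}\Pr(b\le b_j\le b+d)\le\kappa. \tag{5}$$
*Then, for every $y\ge0$,*
$$\sum_j\mathbb E\big(y-\lambda m(b_j)\big)^+\ge L(y)-(1+\kappa)y-n\alpha.$$

Both hypotheses will follow from one fact: no player gains by working $d$ more. The rate gives (4), and the duel gives (5).

**Theorem 1 (Constant Loss without a Prior).** *Consider the profit contest with any $n\ge2$ and $\varepsilon>0$.*

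*(a) For all independent priors on $[\underline c,\overline c]$, every equilibrium satisfies*
$$\pi\ge\pi^*-2\nu\xi^*-\varepsilon.$$
*Here $\pi^*$ is the optimum over all mechanisms for i.i.d. types, and over common schedules otherwise.*

*(b) For i.i.d. types with prior $F$, every symmetric equilibrium satisfies $\pi\ge\pi^*-R_n(F)-\varepsilon$. Here $R_n(F)\le\nu\xi^*/2$, and $R_n(F)\to0$ as $n\to\infty$ for each fixed $F$.*

Some comments are in order.

- **Irregular priors.** The informed optimum may require ironing and the exclusion of costly types. The contest competes with it without computing either.
- **Participation and solvency.** Payments are nonnegative, so equilibrium utilities are nonnegative. Since $t_w\le\xi_w$, the prize (2) never exceeds the realized revenue.
- **The duel cannot be dropped.** Let $\nu=\underline c=1$ and $g(b)=b^a$ with $0<a<1$. Give two players cost $1$ and all others cost $1+\eta$, where $\eta>0$. If the two exert $b^*$ and the others stay idle, every rate is $1$ below $b^*$ and at most $1$ above it. For $\varepsilon=0$ this is an equilibrium with loss linear in $n$.
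- **The constant 2 is sharp for this contest.** With the same $g$ and $\nu$, take just two players, of costs $1$ and $1+\eta$, and let $\varepsilon\le\eta b^*$. At the profile $(b^*,0)$, the first player is paid her full product and the second faces a rate of at most $1$. This is an equilibrium with profit $-\varepsilon$. Offering $(1+\eta)b^*$ for effort $b^*$ earns $2\xi^*(1-(1+\eta)a)$, and $a$ can be arbitrarily small.

The guarantee also tolerates inexact play.

**Proposition 2 (Approximate Equilibria).** *Let $0<\delta\le1$ and $\varepsilon=n\delta^{1/3}$. Every $\delta$-equilibrium of the profit contest satisfies*
$$\pi\ge\pi^*-2\nu\xi^*-\big(1+b^*+(1+\overline c)\nu\xi^*\big)\,n\delta^{1/3}.$$

## IV. Prior-Independent Fixed-Prize Tullock Contests

Suppose now that the crowdsourcer has a fixed prize $B$ and maximizes $X=\mathbb E\sum_i\xi_i$. Let $X^*$ be the supremum of $X$ over informed mechanisms that pay each player an amount in $[0,B]$ and spend at most $B$ in expectation. For i.i.d. types, these include every contest with nonnegative prizes totalling at most $B$.

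We now use the scores as lottery tickets. Put $v(b)=b\,m(b)$ and $v(0)=0$. This function is continuous, and $0\le v\le g$ by concavity. Define
$$O_i=g(z_i)-v(z_i)+\sum_{j\ne i}v(b_j),\qquad\text{where } z_i=\max_{j\ne i}b_j.$$

**Lemma 4 (Rivals' Tickets).** *At every effort profile, $\sum_{j\ne i}t_j\le O_i$.*

**The fixed-prize contest.** With probability $1/n$, award $B$ by a duel. Otherwise, award it to player $i$ with probability
$$\frac{t_i}{t_i+O_i}, \tag{6}$$
which is taken to be $1/n$ when all efforts are zero.

By Lemma 4 these probabilities sum to at most one. With the remaining probability the prize is withheld. For linear $g$, (6) is exactly Tullock's lottery $b_i/\sum_jb_j$.

**Theorem 2 (Near-Optimal Use of a Fixed Prize).** *For all independent priors on $[\underline c,\overline c]$, the fixed-prize contest has an equilibrium, and every equilibrium satisfies*
$$X\ge X^*-7\,g(B/\underline c).$$
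*If $g(b)=b^a$ with $0<a<1$, every equilibrium also satisfies*
$$X\ge(1-C/n)X^*,$$
*where $C$ depends only on $a$ and $\overline c/\underline c$.*

The quantity $g(B/\underline c)$ is the most that the prize could buy from one player. The second bound is uniform over priors and prize sizes.

## V. Performance Evaluation

This section uses the scenario of [1], with $g(b)=\sqrt b$ and i.i.d. types in $[1,2]$. We set $\nu=1$, so that $\xi^*=1/2$. By Theorem 1, the profit contest loses at most $1+\varepsilon$ for every prior and every $n$.

### A. Conventional Designs: Lower Bounds

**Theorem 3 (Unbounded Loss of Conventional Designs).** *In this scenario there is $C_0>0$ such that the following hold for all sufficiently large $n$.*

*(a) Take a contest with winning probabilities $\xi_i/\sum_j\xi_j$ and a prize $V(\xi_w)\ge0$ that may depend on $n$ but not on the prior. For some prior, every equilibrium loses at least $C_0n$.*

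*(b) Take a possibly randomized direct mechanism that sees the reports and $n$ further independent samples from the prior, but not the prior itself. Suppose that under every regular prior, truthful reporting is an equilibrium with nonnegative interim utilities. For some regular prior, this equilibrium loses at least $C_0n^{1/3}$.*

Part (a) explains why the prize (2) looks at the rivals' contributions. Part (b) covers all individually rational dominant-strategy mechanisms. It also covers posting a reward schedule fitted to $n$ historical costs.

### B. Two-Player Case

Let $n=2$ with uniform types. To obtain a closed form, we switch off the duel. Put $Y(c)=1-\ln(2-c)$ and let type $c$ contribute $1/(2Y(c))$, so that her marginal product is $Y(c)$. Her expected rate at her own effort is
$$\int_1^cY(u)\,du+(2-c)Y(c)=c.$$
Payoffs are concave in effort, so this is an equilibrium.

Type $2$ gets zero utility, so the envelope formula gives the profit $2\,\mathbb E[\xi-\psi\xi^2]$, where $\psi(c)=2c-1$. The variable $Y-1$ is standard exponential. Hence
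$$\pi=\int_0^\infty\Big(\frac1{1+u}-\frac{3-2e^{-u}}{2(1+u)^2}\Big)e^{-u}\,du\approx0.2682.$$
The informed optimum is $2\,\mathbb E[1/(4\psi)]=(\ln3)/4$. The value printed in [1] is larger by $1/36$, but inequality (10) below shows that $(\ln 3)/4$ cannot be exceeded.

| Design | Uses the prior | Profit | Share of optimum |
|---|---|---|---|
| Optimal prize function [1] | yes | 0.2747 | 100% |
| Profit contest (equilibrium above) | no | 0.2682 | 97.7% |
| Paying half of the revenue [12] | no | 0.1733 | 63.1% |
| Best conventional fixed prize (numerical value from [1]) | yes | 0.0857 | 31.2% |

### C. $n$-Player Case

For uniform types, $\pi^*=n(\ln3)/8$. With $n=100$ and $\varepsilon=0.001$, Theorem 1 guarantees 92.7% of the optimum in every equilibrium, and 98.1% in every symmetric one.

For every $n$, a symmetric equilibrium loses at most $1/4+\varepsilon$, which is below $2(\ln3)/8$ when $\varepsilon\le0.02$. In this example, recruiting two more players is therefore worth more than knowing the prior, in the spirit of Bulow and Klemperer [22].

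## VI. Conclusion

For i.i.d. costs, the prior in the crowdsourcing model of [1] is worth at most two contributions. A contest that pays effort at the average marginal product of harder-working rivals recovers the rest in every equilibrium, up to a small bonus. The same score also yields a near-optimal fixed-prize lottery.

The results need a known production function, risk neutrality, independent types, and players who respond at least approximately well to their expected rewards. We do not claim that equilibria are unique. Correlated types and an unknown production function remain open.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $\beta_i(c)$ and $T_i(c)$ be the expected effort and payment of type $c$ of player $i$, and let $u_i(c)=T_i(c)-c\beta_i(c)\ge0$. After discarding a null set of types, define
$$\hat T_i(b)=\inf_c\,[u_i(c)+cb].$$
This function is nonnegative, increasing, concave and Lipschitz. Let $p_i$ be its right derivative.

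No type gains by imitating type $c$, so the infimum at $b=\beta_i(c)$ is attained by $c$. Hence $\hat T_i(\beta_i(c))=T_i(c)$, and $c$ is a supergradient of $\hat T_i$ there. It follows that $T_i(c)\ge\int_0^{\beta_i(c)}p_i(s)\,ds$, and that $s<\beta_i(c)$ implies $c\le p_i(s)$.

By Jensen's inequality, $\mathbb E\xi_i\le\mathbb E\,g(\beta_i(c_i))$. Therefore
$$\lambda\,\mathbb E\xi_i-\mathbb E\,T_i(c_i)\le\int_0^z\big(\lambda m(s)-p_i(s)\big)^+F_i(p_i(s))\,ds.$$
For i.i.d. types, each integrand is at most $L(\lambda m(s))/n$. Under a common schedule, $u_i$ and hence $p_i$ can be taken to be the same for all players, and the integrands sum to at most $L(\lambda m(s))$. ∎

### B. Proof of Lemma 2

Since $m$ is positive and nonincreasing, $0<r_i(s)\le m(s)$, and so $t_i\le\xi_i$. Raising $s$ removes the largest terms from the average in (1). Just before the last rivals are removed, the average is $m(\max_{j\ne i}b_j)$, and afterwards the rate is $m(s)$. Thus $r_i$ is nonincreasing. By definition it does not involve $b_i$.

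Along a convergent sequence of profiles, $\mathbf 1\{s<b_i\}r_i(s)$ converges at every $s>0$ other than the limiting efforts. It is dominated by $m$, which is integrable on bounded intervals. So $t_i$ is continuous.

If $|A(s)|\le1$, both sides of (3) vanish. If $|A(s)|=k\ge2$, each $m(b_j)$ with $j\in A(s)$ enters $k-1$ of the rates on the left, with weight $1/(k-1)$. The left side is then $\sum_{j\in A(s)}(m(s)-m(b_j))$. These terms are nonnegative, and $m(b_j)\ge m(s)$ for $j\notin A(s)$. This proves (3). ∎

### C. Proof of Lemma 3

Fix $p\in[0,y]$. We prove the bound with $(y-p)N(p)$ in place of $L(y)$. This is trivial if $N(p)=0$, so assume $N(p)>0$ and fix $\gamma>0$.

Consider the measure $\mu(E)=\sum_j\Pr(c_j\le p,\ b_j\in E)$ and the set
$$E_\gamma=\{b\ge0:\mu([0,b))\le\gamma\}.$$
By left continuity, $E_\gamma$ is either $[0,\infty)$ or a closed interval $[0,e]$ with $\mu([0,e])\ge\gamma$. In both cases $\mu(E_\gamma)>0$. We can therefore choose a player $i$ and a realization $(c,b)$ that satisfies (4) and (5), with $c\le p$ and $b\in E_\gamma$.

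Write $H=H_i(b+d)$ and $G=G_i(b+d)$. In expectation, at least $N(p)-1$ rivals of $i$ have cost at most $p$. Of these, at most $\gamma$ exert less than $b$, and at most $\kappa$ exert an effort in $[b,b+d]$. Hence
$$H\ge N(p)-1-\gamma-\kappa.$$
Keep only the rivals above $b+d$, and use (4) together with $1+H\le n$:
$$\begin{aligned}\sum_j\mathbb E(y-\lambda m(b_j))^+&\ge yH-\lambda G\\&\ge(y-p)H-p-n\alpha\\&\ge(y-p)N(p)-(1+\gamma+\kappa)y-n\alpha.\end{aligned}$$
Let $\gamma\to0$ and take the supremum over $p$. ∎

### D. Proof of Theorem 1 and Proposition 2

*The deviation.* Take a $\delta$-equilibrium with $\delta\ge0$, and let type $c$ of player $i$ move from her effort $b$ to $b+d$. By Lemma 2, her score rises by at least $d\,r_i(b+d)$.

She meets a given rival $j$ in the duel with probability $2/(n(n-1))$. Her chance of beating $j$ never falls, and it rises by at least $1/2$ when $b\le b_j\le b+d$. Thus, almost surely,
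$$\nu d\,\mathbb E\,r_i(b+d)+\frac{\varepsilon}{n(n-1)}\sum_{j\ne i}\Pr(b\le b_j\le b+d)\le cd+\delta. \tag{7}$$

Let $K_{ij}$ count the players other than $i$ and $j$ whose effort exceeds $s$. By independence and Jensen's inequality,
$$\mathbb E\,r_i(s)\ge\sum_{j\ne i}\mathbb E\big[m(b_j);\,b_j>s\big]\;\mathbb E\frac1{1+K_{ij}}\ge\frac{G_i(s)}{1+H_i(s)}.$$
Both terms on the left of (7) are nonnegative. So (4) and (5) hold with
$$\lambda=\nu,\qquad\alpha=\delta/d,\qquad\kappa=n(n-1)(\overline cd+\delta)/\varepsilon.$$

*The profit.* We have
$$\pi+\varepsilon=\nu\,\mathbb E\sum_i(\xi_i-t_i)=\int_0^\infty P(s)\,ds,$$
where $P(s)$ is $\nu$ times the expectation of either side of (3). In particular, $P(s)\ge0$.

Put $y=\nu m(s)$. When $|A(s)|\le1$, the sum $\sum_j(y-\nu m(b_j))^+$ is at most $y$. By Lemma 3,
$$P(s)\ge\sum_j\mathbb E(y-\nu m(b_j))^+-y\ge L(y)-(2+\kappa)y-n\alpha.$$
Lemma 1 gives $\pi^*\le\int_0^{b^*}L(\nu m(s))\,ds$. Integrating over $(0,b^*)$ and using $P\ge0$ elsewhere, we obtain
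$$\pi\ge\pi^*-(2+\kappa)\nu\xi^*-n\alpha b^*-\varepsilon. \tag{8}$$
Taking $\delta=0$ and $d\to0$ proves Theorem 1(a).

For Proposition 2, take $d=\delta^{2/3}$. Then $\alpha=\delta^{1/3}$ and $\kappa\le(1+\overline c)n\delta^{1/3}$, and (8) gives the claim.

*Symmetric equilibria.* Suppose $H_i(s)>0$. Conditional on any nonempty set of rivals being those above $s$, the rate has mean $G_i(s)/H_i(s)$. If the set is empty, the rate is $m(s)$, which is no smaller. So (7) with $\delta=0$ gives
$$\nu G_i(b+d)\le c\,H_i(b+d),$$
and this is trivially true when $H_i(b+d)=0$.

Choose $(i,c,b)$ as in the proof of Lemma 3. For any rival $j$, symmetry gives
$$D(y):=\mathbb E(y-\nu m(b_j))^+\ge(y-p)\Pr(b_j>b+d)\ge(y-p)(F(p)-\gamma-\kappa).$$
Letting $\gamma,d\to0$ yields $D(y)\ge L(y)/n$.

Set $y=\nu m(s)$ and $\theta(s)=L(y)/(ny)\in[0,1]$. The function $\theta$ does not depend on $n$. The probability $q=\Pr(b_j>s)$ satisfies $q\ge D(y)/y\ge\theta(s)$. By (3) and independence,
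$$P(s)=nD(y)\big(1-(1-q)^{n-1}\big)\ge L(y)\big(1-(1-\theta(s))^{n-1}\big).$$
Hence part (b) holds with
$$R_n(F)=\int_0^{b^*}\nu m(s)\,n\theta(s)(1-\theta(s))^{n-1}\,ds.$$
Indeed, $n\theta(1-\theta)^{n-1}\le(1-1/n)^{n-1}\le1/2$. This expression also tends to zero for each fixed $\theta$, so dominated convergence gives $R_n(F)\to0$. ∎

### E. Proof of Lemma 4

For $0<s<z_i$, let $J=\{j\ne i:b_j>s\}$, $k=|J|$ and $S=\sum_{j\in J}m(b_j)$. Then
$$O_i=\int_0^{z_i}\big(S+m(s)-m(z_i)\big)\,ds,\qquad\sum_{j\ne i}t_j=\int_0^{z_i}\sum_{j\in J}r_j(s)\,ds.$$
The second integrand equals

- $S-S/k+m(b_i)$ if $b_i>s$;
- $S$ if $b_i\le s$ and $k\ge2$;
- $m(s)$ if $b_i\le s$ and $k=1$.

In the first case, $S/k\ge m(z_i)$ and $m(b_i)\le m(s)$. In the second, $m(s)\ge m(z_i)$. In the third, $S=m(z_i)$. So the second integrand never exceeds the first. ∎

### F. Existence (Proposition 1 and Theorem 2)

We use Reny's theorem [23, Sections 3 and 4] in the following form. Suppose that strategy sets are nonempty, compact and convex, that payoffs are bounded and quasiconcave in the player's own strategy, and that their sum is upper semicontinuous. Suppose also that the game is *payoff secure*: for every profile $\sigma$ and $\eta>0$, each player has a strategy that earns at least her payoff at $\sigma$ minus $\eta$ against all opposing profiles near $\sigma_{-i}$. Then the game has an equilibrium, and a symmetric one if the game is symmetric.

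In either contest there is $\hat b$ such that every effort above $\hat b$ gives a negative payoff. Let a strategy of player $i$ be a probability measure on $[\underline c,\overline c]\times[0,\hat b+1]$ with first marginal $F_i$. These sets are convex and weakly compact. Ex ante payoffs are bounded and affine in each strategy.

Lottery income is nonnegative and nondecreasing in the player's own effort. It is continuous, except at the zero profile of the fixed-prize contest, where the total lottery income is maximal. The duel always pays the same total. So the sum of payoffs is upper semicontinuous.

Let $u_i$ be the payoff given type and efforts. Define $u_i^-\le u_i$ by counting tied duels as lost and lottery income at the zero profile as zero. This function is bounded and lower semicontinuous, so its expectation is lower semicontinuous in the strategies.

Given a strategy and $0<d<1$, replace each effort $b\le\hat b$ by $b+d$, and each larger effort by $0$. Pointwise, the new value of $u_i^-$ is at least the old value of $u_i$ minus $\overline cd$. This proves payoff security, so an ex ante equilibrium exists.

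Interim payoffs are Lipschitz in the type, uniformly over $[0,\hat b+1]$. A step function of the type therefore comes arbitrarily close to the interim supremum for all types at once. Hence ex ante optimality implies interim optimality almost surely. Efforts outside the range are unprofitable. ∎

### G. Proof of the Bounds in Theorem 2

Fix an equilibrium, and let $M>0$ be any almost sure bound on its individual contributions. Put
$$W=\sum_j\mathbb E\,v(b_j),\qquad\lambda=\frac{(1-1/n)B}{W+5M}.$$

*The deviation.* Let player $i$ move from $b$ to $s=b+d$. This leaves $O_i$ unchanged and cannot lower (6).

Suppose some rival's effort exceeds $s$. Throughout the move, $t_i\le g(z_i)\le\min(O_i,M)$. Thus the derivative of (6) with respect to $t_i$ satisfies
$$\frac{O_i}{(t_i+O_i)^2}\ge\frac1{O_i+3t_i}\ge\frac1{O_i+3M}.$$
For each $j\ne i$, we also have $O_i\le\sum_{l\ne i,j}v(b_l)+2M$. Whether or not such a rival exists, (6) therefore rises by at least
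$$d\sum_{j\ne i:\ b_j>s}\frac{m(b_j)}{(1+K_{ij})\big(\sum_{l\ne i,j}v(b_l)+5M\big)}.$$
Each denominator is independent of $b_j$, and $(x,x')\mapsto1/(xx')$ is convex on the positive quadrant. By Jensen's inequality, her expected lottery income rises by at least $d\lambda G_i(s)/(1+H_i(s))$.

The duel acts as in (7), with $\varepsilon=B/n$. So (4) holds with $\alpha=0$, and (5) holds with $\kappa\to0$ as $d\to0$. Lemma 3 gives
$$\sum_j\mathbb E(y-\lambda m(b_j))^+\ge L(y)-y.$$

*Comparison with the benchmark.* Let $z$ be the smaller of $B/\underline c$ and $\inf\{s>0:\lambda m(s)\le\underline c\}$. Put $y=\lambda m(s)$ and integrate over $(0,z)$. Since $\int_0^\infty(m(s)-m(b))^+ds=g(b)-v(b)$,
$$I:=\int_0^zL(\lambda m(s))\,ds\le\lambda\big(X-W+g(z)\big).$$
In the benchmark, nonnegative utility bounds each type's expected effort by $B/\underline c$. Lemma 1 then gives $\lambda X^*-B\le I$. As $I\ge0$, we also have $(1-1/n)(\lambda X^*-B)\le I$. Dividing by $\lambda$,
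$$(1-1/n)X^*\le X+5M+g(z). \tag{9}$$

Equilibrium efforts are at most $B/\underline c$, so we may take $M=M_0:=g(B/\underline c)$. Since $g(z)\le M_0$ and $X^*\le nM_0$, the first bound follows.

*Power production.* Let $\rho=\overline c/\underline c$. The contest is invariant under rescaling effort, so choose units in which $B=n\overline c$. Paying $\overline c$ for one unit of effort shows that $X^*\ge n$. Also, $M_0=(n\rho)^a=o(n)$.

By the first bound, the total contribution $S_i$ of $i$'s rivals has mean at least $n-8M_0$. For $n\ge n_0(a,\rho)$, this mean is at least $n/2$, and the Chernoff bound for independent variables in $[0,M_0]$ gives
$$\Pr(S_i<n/4)\le e^{-n/(16M_0)}\le1/n.$$
Here $v=ag$, so $O_i\ge aS_i$. An equilibrium effort $b>0$ must cover its cost, which requires
$$\underline c\,b\le B\Big(\frac{4b^a}{an}+\frac2n\Big),\qquad\text{that is,}\qquad b\le\rho\Big(\frac{4b^a}{a}+2\Big).$$
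We may therefore apply (9) again with an $M$ that depends only on $a$ and $\rho$.

Moreover, $W=aX\ge an/2$. Thus $\lambda\le2\overline c/a$ and $z\le(2\rho)^{1/(1-a)}$. Now (9) and $X^*\ge n$ give $X\ge(1-C/n)X^*$. Taking $C\ge n_0$ covers the smaller $n$. ∎

### H. Proof of Theorem 3

*Part (a).* Suppose the claim fails. Then along some sequence $n\to\infty$, there are prize functions $V$ that have an equilibrium with loss $o(n)$ under each of the following two priors.

First let all costs equal $1$. Paying $1/4$ for the contribution $1/2$ earns $n/4$. If $u_i\ge0$ are the equilibrium utilities, the loss is at least
$$\sum_i\big(u_i+\mathbb E(\xi_i-\tfrac12)^2\big).$$
So some player has utility $o(1)$, and her rivals' total contribution $S$ has mean at most $n/2+o(n)$. She cannot gain by contributing $x$, and Jensen's inequality gives
$$\frac{xV(x)}{x+\mathbb ES}\le xV(x)\,\mathbb E\frac1{x+S}\le x^2+o(1).$$
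Hence $xV(x)\le(\frac12+o(1))nx^2$, uniformly for $x\in[1/7,1/5]$.

Next let costs be $1$ or $2$ with equal probability. Paying $5/18$ for the contribution $1/2$ and $1/18$ for $1/6$ earns $n/6$. In any equilibrium, type $1$ can imitate type $2$, so her utility is at least $\mathbb E[\xi_i^2\mid c_i=2]$. The loss is therefore at least
$$\sum_i\Big(\tfrac12\mathbb E\big[(\xi_i-\tfrac12)^2\mid c_i=1\big]+\tfrac32\mathbb E\big[(\xi_i-\tfrac16)^2\mid c_i=2\big]\Big).$$
Thus $\sum_j\mathbb E\min(\xi_j,1)\ge n/3-o(n)$. By Hoeffding's inequality, each player's rivals contribute at least $0.3n$, except with probability $e^{-\Omega(n)}$.

Also, some player of type $2$ chooses a contribution $x\in[1/7,1/5]$ with positive probability. Her payoff there is at most
$$\big(\tfrac12+o(1)\big)nx^2\Big(\frac1{0.3n}+7e^{-\Omega(n)}\Big)-2x^2=\big(-\tfrac13+o(1)\big)x^2<0.$$
She would do better with zero effort, a contradiction.

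*Part (b).* Let $Z$ consist of the rivals' types and the extra samples. Let $x_i(c,Z)$ be the square root of $i$'s expected effort, given her report $c$ and $Z$. This function does not depend on the prior.

Suppose the prior has a positive density. By the envelope formula [4], $i$'s expected payment is at least $\mathbb E[\psi(c_i)x_i^2]$. By Jensen's inequality, her expected contribution is at most $\mathbb E\,x_i$. Completing the square,
$$\pi\le n\,\mathbb E\frac1{4\psi}-\sum_i\mathbb E\Big[\psi(c_i)\Big(x_i-\frac1{2\psi(c_i)}\Big)^2\Big]. \tag{10}$$
For a regular prior, the contributions $1/(2\psi(c))$ are decreasing in $c$, so an informed mechanism attains the first term. The loss is then at least the sum in (10). We bound this sum by Assouad's method [24].

Let $k=\lceil n^{1/3}\rceil$ and $\eta=1/(20k)$. Divide $[3/2,2]$ into $k$ equal blocks. At relative position $u\in[0,1]$ in a block, put $e(c)=\eta\sin(2\pi u)$. For $\omega\in\{-1,1\}^k$, let the density be $1$ on $[1,3/2]$ and $1+\omega_je(c)$ on block $j$.

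These densities are Lipschitz, with $f\ge0.95$ and $|f'|\le\pi/5$. So $\psi'=2-Ff'/f^2>0$ almost everywhere, and every prior in the family is regular. Also, $1\le\psi\le4$.

Flip one sign $\omega_j$. On block $j$, the two distribution functions are $c-1\pm\Phi(c)$, where $\Phi\ge0$ is the integral of $e$ from the start of the block. Hence
$$\psi_+(c)-\psi_-(c)=\frac{2\big(\Phi(c)-(c-1)e(c)\big)}{1-e(c)^2}.$$
On the third of the block where $e\le-\eta/2$, this difference is at least $\eta/2$. There the two targets $1/(2\psi_\pm(c))$ differ by at least $\Delta=\eta/64$.

The $\chi^2$-divergence between the two densities is at most $2\eta^2/k$. Since $Z$ has fewer than $2n$ coordinates, the Kullback–Leibler divergence between its two laws is at most $4n\eta^2/k\le1/100$. By Pinsker's inequality, these laws have a common part of mass at least $1/2$.

For any number $x$, the squared distances from $x$ to the two targets sum to at least $\Delta^2/2$. So at each such $c$, the mean squared error of $x_i(c,Z)$, averaged over the two signs, is at least $\Delta^2/8$.

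The chosen thirds have total length $1/6$, and $\psi f\ge1/2$. Averaging over $\omega$ and summing over the players, the mean loss is at least
$$\frac{n\Delta^2}{96}=\Omega(n/k^2)=\Omega(n^{1/3}).$$
Some prior in the family has at least this loss. ∎
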